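# Social welfare equilibria in $N$-player kidney exchange games: tight guarantees and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized kidney exchange game, each player selects pairwise exchanges inside her own pool, an independent agent arranges exchanges between pools, and each player counts her transplanted patients. Carvalho and Lodi stated that, under every deterministic cardinality-maximizing rule for the independent agent, some pure Nash equilibrium maximizes the number of transplants and can be found in polynomial time. This statement fails from three players on. We replace it by two tight theorems, valid for every compatibility graph and every number of players.

First, a socially optimal pure equilibrium exists and can be computed in polynomial time under a suitable rule, built from the graph, that always selects at least $2/3$ of the maximum number of international exchanges still available. No larger constant is possible for deterministic rules. Second, under every cardinality-maximizing rule that breaks ties by fixed additive scores, a socially optimal $3/2$-approximate strong equilibrium can be computed in polynomial time. The factor $3/2$ is optimal for this class. For patient-priority rules and unboundedly many players, it is NP-hard to beat even when a socially optimal exact equilibrium exists. Finally, deciding whether some cardinality-maximizing rule admits a socially optimal pure equilibrium is $\Sigma_2^p$-complete, already for three players.

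**Keywords:** Kidney exchange program · Nash equilibria · Social welfare · Maximum matching · Computational complexity

---

**Kidney exchange programs (KEPs).** A patient whose living donor is incompatible with her may obtain a kidney by swapping donors with another such pair. When every exchange involves two pairs, a plan of transplants is a matching in a compatibility graph [13]. A largest plan can then be found in polynomial time [8].

**Multi-agent programs.** Hospitals or countries can perform more transplants by merging their pools. Each of them, however, is responsible for its own patients and can carry out internal exchanges alone. The question is whether a maximum matching of the merged pool survives this freedom.

**Centralized (non-cooperative) multi-agent KEPs.** With pairwise exchanges, some maximum matching is always individually rational, but no mechanism that outputs maximum matchings is strategy-proof [12]. Ashlagi et al. [1] give a randomized strategy-proof mechanism that obtains half of the optimum in expectation. Blom et al. [2] study proposals that no agent wishes to alter once they are announced. Smeulders et al. [14] show that one agent's problem of choosing which pairs to withhold is $\Sigma_2^p$-complete when exchanges among three pairs are allowed.

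**Decentralized (non-cooperative) multi-agent KEPs.** Carvalho et al. [4] let the players choose their internal exchanges, after which an independent agent (IA) selects a maximum set of international exchanges. For two players, they compute in polynomial time a *social welfare equilibrium* (SWE), that is, a pure Nash equilibrium whose outcome is a maximum matching. The main theorem of Carvalho and Lodi [3, Theorem 1.2] asserts the same for any number of players and any deterministic cardinality-maximizing IA. This is the work closest to ours.

**Cooperative multi-agent KEPs.** Csáji et al. [6] study the core of the corresponding game without transfers, and Csáji and Nguyen [7] restore core stability by adding altruistic donors. There, a coalition leaves the program. In the game studied here, deviating players stay and the IA responds to their move.

**Our contribution and paper structure.** The theorem of [3] is false as stated: Example 1.1 has no SWE under any cardinality-maximizing rule. So either the requirement on the IA or the equilibrium condition must be relaxed. We find the exact relaxation needed in the first case, and in the second case for the class of rules with fixed additive scores. All our positive results attain the social optimum in polynomial time, for arbitrary graphs and any number of players.

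| Rule of the IA | Stability obtained | Limit |
|---|---|---|
| Designed; selects at least $2/3$ of the maximum | Exact Nash equilibrium | $2/3$ is optimal |
| Designed; selects at least $1/2$ of the maximum | Exact strong equilibrium | At most $2/3$ |
| Any cardinality-maximizing scoring rule | $3/2$-approximate strong equilibrium | $3/2$ is optimal for the class |
| Designed; cardinality-maximizing | $4/3$-approximate Nash equilibrium | At least $7/6$ |

Section 1 treats exact equilibria. Section 2 keeps the IA cardinality-maximizing and contains the approximation and complexity results. Section 3 lists what remains open. The longer proofs are in the appendices.

Favoring internal edges, and analyzing a deviation through the symmetric difference of two matchings, are ideas from [1, 4]. Examples in which a player gains by giving up an internal exchange appear in [1, 3]. Our upper bounds measure how many edges such a gain must use.

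## 1 Cardinality game: #-KEG

### 1.1 Preliminaries

We use the complete-information game of [3, 4]. The vertices of a graph $G=(V,E)$ are partitioned into pools $V^p$, one for each player $p\in N$. The subgraph induced by $V^p$ is $G^p=(V^p,E^p)$, and its edges are *internal*. The other edges are *international* and form the set $E^I$.

For a matching $M$, write $M^p=M\cap E^p$, $M^{-p}=\bigcup_{j\ne p}M^j$ and $M^I=M\cap E^I$. Let $u_p(M)$ be the number of vertices of $V^p$ covered by $M$. For $S\subseteq N$, put $V^S=\bigcup_{p\in S}V^p$ and $u_S=\sum_{p\in S}u_p$. An uncovered vertex is *exposed*, $\oplus$ is symmetric difference, and $\nu(\cdot)$ is the size of a maximum matching.

A strategy of player $p$ is a matching of $G^p$. The *residual graph* $H(\mathbf M)$ of a profile $\mathbf M=(M^p)_{p\in N}$ consists of the vertices left exposed by these strategies and the international edges between them. A *rule* $\mathcal A$ deterministically assigns a matching of $H(\mathbf M)$ to every profile, and it may depend on the game. The *outcome* is $\mathcal A(\mathbf M)\cup\bigcup_p M^p$, and player $p$ evaluates it by $u_p$.

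We call $\mathcal A$ a *$\rho$-rule* if
$$|\mathcal A(\mathbf M)|\ge \rho\,\nu(H(\mathbf M))\qquad\text{for every profile }\mathbf M .$$
The rules of [3] are the $1$-rules. A rule is *polynomial* if it can be evaluated in polynomial time from the game and the profile.

A profile is an *$\alpha$-equilibrium* if no player can unilaterally obtain more than $\alpha$ times her utility. It is a *strong $\alpha$-equilibrium* if no nonempty coalition can change its strategies so that every member obtains more than $\alpha$ times her utility. For $\alpha=1$ these are pure Nash equilibria and strong equilibria. A profile is *socially optimal* if its outcome is a maximum matching of $G$.

Throughout, $\mathcal M$ denotes the set of **maximum matchings of $G$ with the fewest international edges**. A member of $\mathcal M$ is found by weighted matching [8], with weight $|V|+1$ on internal edges and $|V|$ on international edges.

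Our examples use *switches*. A switch is a three-vertex path inside one pool whose middle vertex has no other neighbor. It is *set* if its owner matches the middle vertex to one end. The other end is then *offered*.

### 1.2 $N$-players #-KEG

**Example 1.1.** There are three players. Player $i\in\{1,2\}$ owns a vertex $s_i$ and two switches, $(a_i^0,\bar a_i,a_i^1)$ and $(b_i^0,\bar b_i,b_i^1)$. Player 3 owns a single vertex $t$. For $\{i,j\}=\{1,2\}$ and $h\in\{0,1\}$, the international edges are
$$t s_i,\qquad s_i b_j^h,\qquad a_i^h b_j^h .$$
The graph is bipartite. Its eight *left* vertices are the $a_i^h$, $\bar b_i$ and $s_i$. Its seven *right* vertices are the $\bar a_i$, $b_i^h$ and $t$.

Suppose that player $j$ has set both switches, offering $a_j^g$ and $b_j^h$. The *attack* of player $i$ is to set her switches so as to offer $a_i^h$ and $b_i^{1-g}$. The residual graph then consists of the isolated vertex $a_j^g$ and the path
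$$a_i^h,\ b_j^h,\ s_i,\ t,\ s_j,\ b_i^{1-g}.$$
For $\rho>2/3$, a $\rho$-rule must select the perfect matching of this path. Player $i$ then obtains utility $7$.

In particular, $\nu(G)=7$. Every maximum matching therefore exposes exactly one vertex, which belongs to some player $i\in\{1,2\}$. The other player $j$ is fully covered, so she has set both switches. By attacking, player $i$ raises her utility from $6$ to $7$. Hence, for $\rho>2/3$, no $\rho$-rule admits an SWE, or even a socially optimal $\alpha$-equilibrium with $\alpha<7/6$. $\square$

At the other extreme, an IA that cancels all international exchanges after a deviation sustains any individually rational maximum matching. Our main theorem shows that much less is needed: the threshold in Example 1.1 is the true one.

**Theorem 1.2.** *For every game, with any number of players, there is a polynomial $2/3$-rule under which an SWE exists and can be computed in polynomial time. At every profile $\mathbf M$, this rule returns an inclusion-maximal matching of $H(\mathbf M)$ with at least $(3\nu(H(\mathbf M))-2)/4$ edges. At the equilibrium it returns a maximum one.*

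*Conversely, there is a three-player game that has no SWE under any $\rho$-rule with $\rho>2/3$.*

*Proof.* The converse is Example 1.1. The rest is proved in Appendix A. $\square$

The proof rests on two lemmas, which we also use later. Let $M\in\mathcal M$ and $S\subseteq N$, and let $M'$ be a matching with $M'^p=M^p$ for all $p\notin S$. A *gain path* is a component of $M\oplus M'$ that is a path from an $M$-exposed vertex of $V^S$ to a vertex outside $V^S$. Let $g$ be the number of gain paths.

**Lemma 1.3.** *In this setting the following hold.*

*(a) $u_S(M')-u_S(M)\le g$.*

*(b) A gain path $P$ ends with an international edge of $M$, and $M\oplus P$ is a maximum matching.*

*(c) A gain path has at least as many international edges in $M'$ as in $M$. Equivalently, it has at least as many internal edges in $M$ as in $M'$. In particular, $g\le|M'^I|$.*

*(d) $u_p(M)\ge 2\nu(G^p)$ for every player $p$.*

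*Proof.* Only the ends of path components of $M\oplus M'$ change from covered to exposed or back. No component has two $M$-exposed ends, since $M$ is maximum. So a component raises $u_S$ by at most one, and it does so only if it is a gain path. This proves (a).

A gain path $P$ starts with an edge of $M'$ and ends with an edge of $M$, so $|M\oplus P|=|M|$. Its last edge is international, because the owner of its last vertex has the same internal edges in $M$ and $M'$. This proves (b).

By the definition of $\mathcal M$, the matching $M\oplus P$ has at least as many international edges as $M$. Together with (b), this gives (c).

For (d), take $S=\{p\}$ and let $M'$ consist of $M^{-p}$ and a maximum matching of $G^p$. Then $g=0$ by (c), and (a) applies. $\square$

Now suppose that a single player $p$ deviates from $M^p$ to $R$, leaving a residual graph $H$. Let $J$ be a maximum matching of $H$ that contains as many edges of $M$ as possible. Put $M'=M^{-p}\cup R\cup J$ and $S=\{p\}$. A *bridge* is a subpath of a gain path that has only international edges, has both ends in $V^p$, and starts and ends with an edge of $J$.

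**Lemma 1.4.** *Every gain path contains a bridge. Moreover, $g\le\nu(H)/2$ and $g\le u_p(M)/3$.*

*Proof.* Let $y',y,z$ be the last three vertices of a gain path $P$. Then $y'y\in M'$, $yz\in M^I$, and $z$ is $M'$-exposed. If $y'y\in J$, replacing it by $yz$ gives a maximum matching of $H$ with more edges of $M$. Hence $y'y\in R$.

All internal edges of $P$ lie in $E^p$. Deleting them splits $P$ into international subpaths. The last of these is the single edge $yz\in M$, and all the others have both ends in $V^p$. By Lemma 1.3(c), one of the others has more edges in $J$ than in $M$. That subpath is a bridge.

A single international edge cannot have both ends in $V^p$, so a bridge contains at least two edges of $J$. Gain paths are vertex-disjoint, which gives $2g\le\nu(H)$.

Finally, $P$ contains the internal edge $y'y$ of $M'$. By Lemma 1.3(c), it also contains an edge of $M^p$. The two ends of that edge and $y$ are three distinct vertices of $V^p$ covered by $M$. Thus $3g\le u_p(M)$. $\square$

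With two players there are no bridges, since an international path between two vertices of one pool has even length. No deviation is then profitable, in agreement with [4].

### 1.3 Market design: joint deviations

A somewhat weaker guarantee on the IA also protects the social optimum against coalitions.

**Theorem 1.5.** *For every game there is a polynomial $1/2$-rule under which a socially optimal strong equilibrium exists and can be computed in polynomial time.*

*Proof.* Take the rule and the matching $M\in\mathcal M$ constructed for Theorem 1.2. We change the rule only at profiles where the set $S$ of players who depart from $M$ has $|S|\ge2$.

At such a profile, compute a maximum matching $J$ of the residual graph. By Lemma 1.3(a) and (c), the total gain of $S$ under $J$ is at most $|J|$. So some $p\in S$ has gain $d\le|J|/|S|$. If $d\le0$, return $J$. Otherwise, Lemma 1.3(d) shows that at least $d$ edges of $J$ meet $V^p$. Delete $d$ of them and return the rest.

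At least half of $J$ is kept, and $p$ gains nothing. Thus every joint deviation leaves at least one deviating player without a gain. $\square$

## 2 A cardinality-maximizing IA: what changes?

We now return to the model of [3], in which the IA always selects a maximum matching.

Let $w$ be rational weights on $E^I$ such that any two matchings in $E^I$ of equal size and equal weight cover the same number of vertices in each pool. A *scoring rule* with weights $w$ returns a matching of largest weight among the maximum matchings of the residual graph. The class contains the following rules.

- *Patient-priority rules*, as in [13]. Rank the vertices, give the $i$th vertex from the bottom the score $2^i$, and let the weight of an edge be the sum of the scores of its ends.
- *Pool-priority rules.* Do the same with score $(|V|+1)^i$ for every vertex in the $i$th pool from the bottom. The rule recommended in [3] ranks the pools by size, largest first.
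- Rules with arbitrary edge weights whose remaining ties are broken lexicographically by a fixed order of the edges. A small perturbation of the weights represents this order.

**Theorem 2.1.** *For every game, with any number of players, the following hold.*

*(a) Under every scoring rule, a socially optimal strong $3/2$-equilibrium exists. It can be computed in polynomial time from the game and the weights.*

*(b) There is a polynomial $1$-rule under which a socially optimal $4/3$-equilibrium exists and can be computed in polynomial time.*

*Proof.* (a) By weighted matching, find $M\in\mathcal M$ maximizing $w(M^I)$, and let the players choose its internal edges. The rule returns a matching of the same size and weight as $M^I$, so we may assume that the outcome is $M$.

Let a coalition $S$ deviate, with outcome $M'$. Suppose that a gain path $P$ has only international edges. Then $P$ lies in both residual graphs. The matchings $P\cap M$ and $P\cap M'$ have equal size and cover different numbers of vertices of $V^S$, so their weights differ. Exchanging the lighter for the heavier improves the choice of the rule at one of the two profiles, a contradiction.

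Every gain path therefore has an internal edge. By Lemma 1.3(c), it has an edge of $M^p$ for some $p\in S$. Consequently,
$$u_S(M')-u_S(M)\le g\le\sum_{p\in S}|M^p|\le\tfrac12u_S(M).$$
So some member of $S$ obtains at most $3/2$ times her utility.

(b) Fix $M\in\mathcal M$. Let the rule return a maximum matching of the residual graph with as many edges of $M$ as possible. If the players choose the internal edges of $M$, the outcome is $M$. By Lemmas 1.3(a) and 1.4, a deviating player $p$ gains at most $u_p(M)/3$. $\square$

The factor in (a) cannot be reduced, even if only unilateral deviations are considered and social optimality is dropped.

**Example 2.2.** Player $p$ owns $v,x,y$ and has the single internal edge $xy$. Player $q$ owns $v',x',y'$ and has the single internal edge $x'y'$. A third player owns $z_0,z_1,z_2$, and a fourth owns $u,u'$. The international edges are
$$xu,\quad x'u',\quad z_0y,\ z_0y',\ z_0v',\quad z_1u,\ z_1v,\quad z_2u',\ z_2v,\ z_2v'.$$
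The graph is bipartite, with left vertices $u,u',y',y,v,v'$. Use a patient-priority rule that ranks the left vertices in this order, highest first.

In each of the four profiles, all right vertices can be covered and one left vertex stays exposed. The rule exposes the lowest-ranked vertex that it can.

| $M^p$ | $M^q$ | Choice of the IA | Exposed | $(u_p,u_q)$ |
|---|---|---|---|---|
| $\{xy\}$ | $\{x'y'\}$ | $z_0v',\ z_1u,\ z_2u'$ | $v$ | $(2,3)$ |
| $\emptyset$ | $\{x'y'\}$ | $xu,\ z_0y,\ z_1v,\ z_2u'$ | $v'$ | $(3,2)$ |
| $\emptyset$ | $\emptyset$ | $xu,\ x'u',\ z_0y',\ z_1v,\ z_2v'$ | $y$ | $(2,3)$ |
| $\{xy\}$ | $\emptyset$ | $x'u',\ z_0y',\ z_1u,\ z_2v$ | $v'$ | $(3,2)$ |

In the first row, $v'$ cannot be exposed because it is the only available neighbor of $z_0$. In the third row, one of $y,y'$ must be exposed because their only international neighbor is $z_0$.

At every profile, the player with utility $2$ obtains $3$ by changing her strategy. So there is no $\alpha$-equilibrium with $\alpha<3/2$. $\square$

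The same constant is a computational threshold.

**Theorem 2.3.** *Given a game, with the number of players part of the input, and a patient-priority rule, it is NP-hard to distinguish between the following cases:*

*(i) there is an SWE;*

*(ii) there is no $\alpha$-equilibrium for any $\alpha<3/2$.*

*Proof.* See Appendix B. $\square$

Last, we classify the problem of recognizing the games in which the conclusion of [3, Theorem 1.2] holds.

**Theorem 2.4.** *The following problems are $\Sigma_2^p$-complete, even for games with three players, one of whom owns a single vertex.*

*(a) Does some $1$-rule admit an SWE?*

*(b) Does the pool-priority rule that ranks larger pools first admit an SWE?*

*Proof.* See Appendix C. $\square$

## 3 Conclusions and open questions

With three or more players, a cardinality-maximizing IA cannot always sustain the social optimum, and it is $\Sigma_2^p$-complete to tell when it can. The optimum can always be sustained, in polynomial time, if the IA may forgo up to a third of the international exchanges after a deviation. Under a scoring rule, it can always be sustained up to a factor $3/2$ in the players' incentives. Both constants are optimal in their settings.

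Several constants remain undetermined.

- The best approximation factor for socially optimal profiles under a designed $1$-rule lies between $7/6$ and $4/3$.
- The best $\rho$ for socially optimal strong equilibria lies between $1/2$ and $2/3$.
- Example 1.1 uses residual matchings of size three. For large residual matchings our rule keeps almost $3/4$ of the maximum, and we do not know the best asymptotic fraction.
- We do not know whether $3/2$ is tight within the subclass of pool-priority rules.

Weighted utilities and longer exchanges are not covered by our positive results.

## Appendix A: Proof of Theorem 1.2

The rule will cancel a deviator's gain by reversing bridges. Each reversal costs one exchange and takes two transplants from the deviator. This is too expensive only when the residual matching has two edges, so we first choose $M$ to exclude that case.

Let $k$ be the number of international edges in a member of $\mathcal M$. Call player $p$ *critical* for $M\in\mathcal M$ if both of the following hold:

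- exactly one edge $au$ of $M^I$ avoids $V^p$;
- there are distinct $v,x\in V^p$ with $va,xu\in E$, and a matching $R$ of $G^p-v-x$ with $2|R|+2>u_p(M)$.

This can be tested in polynomial time by trying all pairs $v,x$. A critical player has $u_p(M)=2|M^p|+k-1$, and therefore
$$2|R|\ge2|M^p|+k-2. \tag{1}$$

We use the following fact from [9]: the vertex sets of a graph that can be covered by a matching are the independent sets of a matroid. Call a subset of $V^j$ *free* if some maximum matching of $G^j$ leaves all of it exposed. The free sets are the independent sets of the dual matroid. A *free pair* is a free set of two distinct vertices. The augmentation axiom gives:

> **(E)** If $\{y,z\}$ is a free pair and $\{e\}$ is a free set in the same pool, then $e$ forms a free pair with $y$ or with $z$.

**Lemma A.1.** *A member of $\mathcal M$ with no critical player exists and can be found in polynomial time.*

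*Proof.* Take any $M\in\mathcal M$. If no player is critical for it, we are done. Otherwise let $p$ be critical, with $a,u,v,x,R$ as above.

*Step 1: a second candidate.* The matching $M'=M^{-p}\cup R\cup\{va,xu\}$ is better for $p$ than $M$, so there is a gain path $P$. By Lemma 1.3(b) and (c), $P$ contains $va$ or $xu$. These two edges and $au$ lie in one component of $M\oplus M'$, so $P$ contains all three. The last edge of $P$ is an edge of $M^I$ with an $M'$-exposed end, so it differs from $au$.

Thus the maximum matching $M_1=M\oplus P$ gains two international edges and loses at least two. It follows that $M_1\in\mathcal M$, that $k\ge2$, and that $|M_1^j|=|M^j|$ for every player $j$. The set $M_1^I$ contains $va$ and $xu$, and all its edges meet $V^p$.

If no player is critical for $M_1$, we are done. Otherwise let $q$ be critical for $M_1$. Then $q\ne p$. Since $a$ and $u$ have different owners, one of $va,xu$ avoids $V^q$. By symmetry, assume that $xu$ does. It is the only edge of $M_1^I$ that avoids $V^q$, so $a\in V^q$. Let $r\notin\{p,q\}$ be the owner of $u$.

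Since $q$ is critical, there are distinct $\alpha,\beta\in V^q$ with $\alpha u,\beta x\in E$, and a matching $R'$ of $G^q-\alpha-\beta$ with $2|R'|\ge2|M^q|+k-2$.

*Step 2: $k=2$.* The set
$$R\cup R'\cup\{\alpha u,\beta x\}\cup\bigcup_{j\ne p,q}M^j$$
is a matching. By (1) and the bound on $|R'|$, its size is at least $(|M|-k)+(k-2)+2=|M|$. It has two international edges, so $k=2$.

Now let a player $j$ be critical for some $K\in\mathcal M$. By Lemma 1.3(d), $2|K^j|+1=u_j(K)\ge2\nu(G^j)$. Hence $K^j$ is a maximum matching of $G^j$. By (1), the matching that witnesses criticality is also maximum, so the two witnessing vertices form a free pair. In particular, $\{v,x\}$ and $\{\alpha,\beta\}$ are free pairs. The set $\{a\}$ is free as well, since $M_1^q$ exposes $a$.

Call two disjoint edges *good* if they join a free pair of one player to a free pair of another. Given good edges, add maximum internal matchings of these two players that expose the pairs, and add $M^j$ for every other player $j$. The result has at least $|M|$ edges, two of them international, so it belongs to $\mathcal M$. Each pool is avoided by both of its international edges or by neither. So no player is critical for it, and it suffices to find good edges.

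*Step 3: a third candidate.* If $\{a,\beta\}$ is a free pair, then $va$ and $x\beta$ are good. Otherwise $\{a,\alpha\}$ is a free pair, by (E). Let $M_2$ consist of $va$, $\alpha u$, a maximum matching of $G^q$ exposing $a$ and $\alpha$, and $M_1^j$ for all $j\ne q$. Then $M_2\in\mathcal M$. If no player is critical for $M_2$, we are done. Only $p$ and $r$ can be critical for it.

Suppose that $p$ is critical. Then a free pair of $p$ contains a neighbor $\delta$ of $\alpha$. By (E), either $\{\delta,v\}$ or $\{\delta,x\}$ is a free pair. In the first case $\delta\alpha$ and $va$ are good. In the second case $\delta\alpha$ and $x\beta$ are good.

Suppose that $r$ is critical. Then $r$ has a free pair $\{\gamma,\delta\}$ with $\gamma v,\delta a\in E$. Also, $M_2^r$ is a maximum matching of $G^r$ that exposes $u$, so $\{u\}$ is free. By (E), either $\{u,\gamma\}$ or $\{u,\delta\}$ is a free pair. In the first case $ux$ and $\gamma v$ are good. In the second case $u\alpha$ and $\delta a$ are good.

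The whole procedure uses polynomially many matching computations. $\square$

**The rule.** Let $M$ be given by Lemma A.1. At the profile $(M^p)_{p\in N}$, return $M^I$, which is a maximum matching of the residual graph. If two or more players deviate, return any maximum matching.

If exactly one player $p$ deviates, to $R$, proceed as follows.

1. Compute $H$, $J$ and $M'$ as in Lemma 1.4, and put $d=u_p(M')-u_p(M)$.
2. If $d\le0$, return $J$.
3. Otherwise, choose one bridge in each of $h=\lceil d/2\rceil$ gain paths. This is possible because $d\le g$. Return the symmetric difference $J'$ of $J$ with these bridges.

These steps take polynomial time. It remains to check the properties of $J'$.

**Equilibrium.** Every vertex of a bridge is covered by $J$, so the bridges lie in $H$. Hence $J'$ is a matching of $H$ with $\nu(H)-h$ edges. It covers the same vertices as $J$, except for the $2h\ge d$ ends of the bridges, all of which lie in $V^p$. So $p$ does not gain, and $M$ is the outcome of an SWE.

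**Size.** Lemma 1.4 gives $d\le g\le\nu(H)/2$. Therefore $h\le(d+1)/2\le(\nu(H)+2)/4$, which is the stated bound $|J'|\ge(3\nu(H)-2)/4$.

If $d\ge2$, then $h\le2d/3\le\nu(H)/3$. If $d=1$ and $\nu(H)\ge3$, then again $h\le\nu(H)/3$.

The only other possibility is $d=1$ and $\nu(H)=2$. In that case the bridge is a path $v,a,u,x$ with $v,x\in V^p$, $J=\{va,xu\}$ and $au\in M^I$. The edge $au$ avoids $V^p$. Any other edge of $M^I$ avoiding $V^p$ would lie in $H$ and be disjoint from $J$, contradicting $\nu(H)=2$. Moreover, $R$ exposes $v$ and $x$, and $2|R|+2=u_p(M')>u_p(M)$. So $p$ is critical for $M$, contrary to the choice of $M$. Thus we have a $2/3$-rule.

**Maximality.** Suppose that an edge of $H$ joins two $J'$-exposed vertices. They are not both $J$-exposed, since $J$ is maximum. They are not both ends of bridges, since the edge is international. So the edge is $vz$, where $v$ is an end of a bridge $Q$ and $z$ is $J$-exposed. Then $(J\oplus Q)\cup\{vz\}$ is a maximum matching of $H$ with more edges of $M$ than $J$, a contradiction. $\square$

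## Appendix B: Proof of Theorem 2.3

Both hardness proofs use the same graph. It encodes conflicts between occurrences of literals, in the manner of the classical reduction from satisfiability to clique [10].

Let $\varphi$ be a CNF formula whose variables are labeled *existential* or *universal*. Assume that each universal variable has exactly one positive and one negative occurrence. The bipartite graph $F(\varphi)$ has the following parts.

- Each clause is a left vertex $c$. Each occurrence $\omega$ of a literal has a right vertex $r_\omega$, adjacent to its clause.
- For each pair $\omega,\omega'$ of opposite occurrences of an existential variable, there is an *existential switch* with right ends and a left middle. There are also two new left vertices, called *blockers*. One is adjacent to the first end and to $r_\omega$. The other is adjacent to the second end and to $r_{\omega'}$.
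- For each occurrence $\omega$ of an existential variable, there is one more existential switch with two blockers. It is built in the same way, except that the second blocker is adjacent only to its end.
- For each universal variable, with occurrences $\omega$ and $\omega'$, there is a *universal switch* with left ends and a right middle. Its ends are adjacent to $r_\omega$ and $r_{\omega'}$, respectively, and also count as blockers.

Pools will be assigned so that the only internal edges of $F(\varphi)$ are those of the switches.

Suppose that all switches are set. A blocker is *idle* if it is the offered end of a universal switch, or if it is adjacent to the internally matched end of an existential switch. An idle blocker lies in the residual graph and has at most one neighbor there.

An occurrence $\omega$ is *off* if $r_\omega$ is adjacent to an idle blocker, and *on* otherwise. Exactly one occurrence of each universal variable is on. Declaring that literal true identifies the settings of the universal switches with the assignments of the universal variables.

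**Lemma B.1.** *With all switches set, the following hold.*

*(a) If every clause has an occurrence that is on, then the assignment of the universal variables extends to one satisfying $\varphi$.*

*(b) Let $\Omega$ be a set of existential occurrences containing no opposite pair. The existential switches can be set so that the existential occurrences that are on are exactly those in $\Omega$.*

*(c) If every clause has at most one occurrence that is on, then some matching of the residual graph of $F(\varphi)$ covers all its right vertices. Every such matching joins $r_\omega$ to its clause whenever $\omega$ is on.*

*Proof.* Each existential switch makes exactly one of its blockers idle. So opposite occurrences are never both on, which gives (a).

For (b), at the switch of a pair, make idle a blocker whose occurrence is outside $\Omega$. At the additional switch of $\omega$, make the first blocker idle exactly when $\omega\notin\Omega$.

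For (c), match each offered right end to its blocker. Match $r_\omega$ to an idle blocker if $\omega$ is off, and to its clause if $\omega$ is on. If $\omega$ is on, every blocker adjacent to $r_\omega$ in the residual graph is the only neighbor of an offered right end. This forces the edge from $r_\omega$ to its clause. $\square$

**The reduction.** Let $\varphi$ be an instance of satisfiability, with all variables existential. Give each switch of $F(\varphi)$ to a separate player. For each clause $c$, add a copy of Example 2.2 with new players $p_c$ and $q_c$, and identify its vertex $v'$ with $c$. One further player owns all the $r_\omega$ and all copies of $z_0,z_1,z_2$. Another owns all blockers and all copies of $u,u'$. These last two players have no internal edges. The whole graph is bipartite.

Rank the ends of the switches first and the blockers next. Then rank the left vertices of the copies, in the order of Example 2.2 within each copy, and finally all remaining vertices.

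*Suppose that $\varphi$ is satisfiable.* By Lemma B.1(b), set the switches so that each clause has exactly one occurrence on. In every copy, use the strategies in the second row of the table. By that row and Lemma B.1(c), all right vertices can be covered. The outcome therefore covers them all and is a maximum matching.

In the outcome, each $v'=c$ is matched to some $r_\omega$. In each copy this forces the edges $xu$, $z_0y$ and $z_1v$. Every player with more than one strategy has all her vertices covered, so the profile is an SWE.

*Suppose that $\varphi$ is unsatisfiable*, and consider any profile. If a switch is not set, its owner has utility at most $2$. By setting it she obtains $3$. Indeed, if her offered end were exposed, its blocker would be matched to a lower-ranked vertex $r_\omega$, and the rule could improve its choice.

If all switches are set, Lemma B.1(a) gives a clause $c$ whose occurrences are all off. Whatever $p_c$ and $q_c$ play, the rule uses no edge $r_\omega c$, because it could match $r_\omega$ to a higher-ranked idle blocker instead. So on the copy of $c$, the rule acts exactly as in Example 2.2. One of $p_c,q_c$ can then move from utility $2$ to utility $3$. Hence there is no $\alpha$-equilibrium with $\alpha<3/2$. $\square$

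## Appendix C: Proof of Theorem 2.4

**Membership.** For (b), guess a socially optimal profile and check all unilateral deviations universally. The rule is polynomial.

For (a), note that distinct unilateral deviations lead to distinct profiles, so a rule can answer each of them independently. A maximum matching $M$ is therefore the outcome of an SWE under some $1$-rule exactly when the following holds: after every unilateral deviation, some maximum matching of the residual graph leaves the deviator $p$ with utility at most $u_p(M)$. For a given deviation, this is tested by weighted matching. Both problems thus lie in $\Sigma_2^p$.

**The reduction.** Deciding whether a sentence $\forall X\,\exists Y\,\varphi$ with $\varphi$ in CNF is false is $\Sigma_2^p$-complete [15, 16]. Replace every universal variable $x$ in $\varphi$ by a new existential variable $x'$, and add the clauses $x\vee\neg x'$ and $\neg x\vee x'$. Now each universal variable occurs once with each sign, and each clause has at most one universal occurrence.

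Take the disjoint union of Example 1.1 and $F(\varphi)$, and join $t$ to every clause vertex. (A vertex adjacent to all clauses is also used in [14].) Player 1 receives the existential switches and the vertices $r_\omega$. Player 2 receives the clauses, the blockers and the universal switches. She also receives enough isolated left vertices to make her pool the largest. Player 3 still owns only $t$.

The graph is bipartite. With all existential occurrences off, Lemma B.1(c) and an attack in Example 1.1 give a matching that covers every right vertex. So the maximum matchings are exactly the matchings covering all right vertices. In particular, $u_1+u_2$ is the same for all of them.

The following two claims prove the hardness of both problems.

**Claim C.1.** *If the sentence is true, no $1$-rule admits an SWE.*

*Proof.* Let $M$ be the outcome of a socially optimal profile. All right vertices are covered, so the universal switches and the switches with middles $\bar a_1,\bar a_2$ are set. There are three cases.

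*Case 1: $\bar b_2$ is exposed.* Both $b_2^0$ and $b_2^1$ are covered, and only one of $a_1^0,a_1^1$ is offered. So $M$ contains $b_2^ha_1^h$ and $b_2^{1-h}s_1$ for some $h$. The only exposed vertices of player 1 are then middles of switches that she has not set.

Let player 2 add $\bar b_2b_2^h$ to her strategy. Substituting this edge for $b_2^ha_1^h$ in $M$ shows that all right vertices can still be covered. The new outcome is therefore a maximum matching. It exposes the same middles of player 1, and also $a_1^h$, which is now isolated in the residual graph. Player 1 loses, so player 2 gains.

*Case 2: $\bar b_2$ is covered and player 1 has an exposed vertex.* Since the sentence is true, the assignment given by the universal switches extends to a satisfying one. By Lemma B.1(b), player 1 can set the existential switches so that every clause has exactly one occurrence on. Let her do so and attack in Example 1.1.

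All right vertices can then be covered, so the rule covers them. By Lemma B.1(c), every clause vertex is matched to some $r_\omega$. The rule must therefore use the perfect matching of the six-vertex path of the attack. Player 1 becomes fully covered and gains.

*Case 3: $\bar b_2$ is covered and player 1 is fully covered.* Then player 1 has set all her switches. Let player 2 attack in Example 1.1 and keep her universal switches as they are.

The edges of $M$ at the right vertices of $F(\varphi)$ lie inside $F(\varphi)$ and remain usable. Together with the matching of the attack, they cover all right vertices. The new outcome is therefore a maximum matching. The offered vertex $a_1^g$ is isolated in the residual graph, so player 1 loses and player 2 gains. $\square$

**Claim C.2.** *If the sentence is false, every pool-priority rule that ranks player 2 first admits an SWE.*

*Proof.* Set the universal switches to an assignment with no satisfying extension. Turn all existential occurrences off. Let the four switches of Example 1.1 offer their ends with superscript $0$. Complete this profile to a matching $M$ using Lemma B.1(c) and the edges
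$$a_1^0b_2^0,\qquad ts_2,\qquad a_2^0b_1^0 .$$
This matching covers all right vertices, and all vertices of player 1 except $s_1$.

No matching with internal edges $M^1$ for player 1 is better for player 2. Indeed, $M$ covers her right vertices and $\bar b_2$. Her other left vertices can be matched only to right vertices that are different from $b_2^0,b_2^1$ and not covered by $M^1$. The matching $M$ already assigns every such right vertex to one of those left vertices.

It follows that the outcome of the rule is a maximum matching with the same utilities as $M$. It also follows that player 2 has no profitable deviation. Player 3 has only one strategy.

Player 1 gains only if she becomes fully covered. Suppose that a deviation achieves this. Then all her switches are set. Her offered vertex $a_1^h$ must be matched to $b_2^0$, and hence $s_1$ is matched to $t$. By Lemma B.1(a), some clause $c$ has all its occurrences off.

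If $c$ is exposed, replace $ts_1$ by $tc$. Otherwise $c$ is matched to some $r_\omega$, which is adjacent to an exposed idle blocker $b$. In that case replace $ts_1$ and $r_\omega c$ by $tc$ and $r_\omega b$. Either way we obtain a matching of the residual graph that has the same size and is better for player 2. This contradicts the definition of the rule. $\square$
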